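\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\KP}{\mathrm{K}}
\DeclareMathOperator{\KS}{\mathrm{C}}
\newcommand{\cnd}{{\mskip 1mu | \mskip 1mu}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem*{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{question}{\textsc{Question}}

\title{The formula for the prefix complexity of pairs\\ is true up to a constant, but what is the best one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prefix complexity satisfies the Levin--G\'acs--Chaitin formula
$\KP(x,y\cnd z)=\KP(x\cnd z)+\KP(y\cnd x,\KP(x\cnd z),z)$
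up to a bounded error. The bound depends on the programming language. How small can it be if we are free to choose the language? Can the error vanish?

We show that for every optimal language the right-hand side exceeds the left-hand side by at least $4$ bits for some $x,y,z$, and that for some universal language the excess is always between $0$ and $4$. (Pairs are encoded in any fixed computable way that makes a pair longer than its components.)

For complexity functions defined without machines, as minimal upper semicomputable integer functions satisfying Kraft's inequality, we find all possible bounds: the excess can be kept between integers $a$ and $b$ if and only if $2^b-2^a>8$. In particular, it is never constant. If only the empty condition $z$ is considered, the excess can be made identically equal to $2$, and no smaller upper bound is possible.
\end{abstract}

\section{Complexity of pairs}

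Shannon entropy satisfies the identity $H(\xi,\eta\cnd\zeta)=H(\xi\cnd\zeta)+H(\eta\cnd\xi,\zeta)$. Prefix complexity satisfies a similar identity, but only up to an $O(1)$ term. This term is our subject, so we have to fix some details that usually do not matter.

A \emph{machine} is a partial computable function $U(p,z)$ on binary strings whose domain is prefix-free in $p$ for each fixed $z$. We let $\KP_U(x\cnd z)=\min\{|p|\colon U(p,z)=x\}$. A machine $U$ is \emph{optimal} if $\KP_U\le\KP_W+O(1)$ for each machine $W$. It is \emph{universal} if each machine $W$ has a prefix $w$ such that $U(wp,z)\simeq W(p,z)$ for all $p,z$.

One can also do without machines. Consider the upper semicomputable integer functions $\KP(x\cnd z)$ such that $\sum_x2^{-\KP(x\cnd z)}\le1$ for all $z$. Those that are minimal in this class up to $O(1)$ will be called \emph{complexity functions}. If $U$ is optimal, then $\KP_U$ is one of them; see~\cite{suv}.

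Fix a computable injective pairing $\pair{x,y}$ such that \emph{$\pair{x,y}$ is longer than $x$ and longer than $y$}, for example, $\pair{x,y}=1^{|x|}0xy$. We identify natural numbers with strings, write $[x,k,z]$ for $\pair{\pair{x,k},z}$, and denote the empty string by $\Lambda$.

\begin{definition}
The \emph{excess} of a complexity function $\KP$ is
\[
\Delta(x,y\cnd z)=\KP(x\cnd z)+\KP\bigl(y\cnd[x,\KP(x\cnd z),z]\bigr)-\KP(\pair{x,y}\cnd z).
\]
\end{definition}

The formula for the complexity of pairs, due to Levin and G\'acs~\cite{gacs} and to Chaitin~\cite{chaitin}, says that the excess of every complexity function is bounded. It is also known as the chain rule, or symmetry of information.

\section{Which constants are possible?}

Explicit constants in such formulas have been obtained in two ways. The first is to choose a concise language and program the proof. Tromp~\cite{tromp} did this and got $\KP(x,y)\le\KP(x)+\KP(y\cnd x^*)+1876$, where $x^*$ is a shortest program for $x$ (we quote the value from~\cite{bks}).

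The second way was suggested by Bauwens, Kozachinskiy and Shen~\cite{bks}: design the machine for the inequalities one needs. Their Proposition~5 gives an optimal machine for plain complexity where several inequalities have small constants. Among them are the two directions of the conditional formula for pairs, with error terms $2\log(\cdot)+20$ and $6\log(\cdot)+30$.

How far can this second approach go? One might expect that a sufficiently clever machine has no error at all. We are not aware of earlier work on this question, or of a lower bound for the error that is valid for all machines. Note that one direction alone costs nothing: if we make all programs $d$ bits longer and adjust the numbers in the conditions, the excess increases by $d$. So we should ask for which integers $a$ and $b$ one can have
\[
a\le\Delta(x,y\cnd z)\le b\qquad\text{for all $x,y,z$.}\eqno(*)
\]
Here are the answers (Propositions~\ref{lower} and~\ref{upper}).
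\begin{itemize}
\item A complexity function with property $(*)$ exists if and only if $2^b-2^a>8$.
\item If $2^b-2^a>14$, it can be obtained from a universal machine. This covers all the possible intervals $[a,b]$ except for $[1,4]$ and $[2,4]$.
\end{itemize}
In particular, for some universal machine we have
\[
\KP(x,y\cnd z)\ \le\ \KP(x\cnd z)+\KP(y\cnd x,\KP(x\cnd z),z)\ \le\ \KP(x,y\cnd z)+4,
\]
and for no optimal machine does the second inequality hold with $3$ in place of $4$. For another universal machine the excess takes only the values $4$ and $5$, and for no optimal machine is it constant. We start with the easier case $z=\Lambda$, where the answer is different, and end with a version for a priori probability.

Let us list the tools we use. Fix a reference optimal machine, denote its complexity function by $\KP_0$, and let $\mm=2^{-\KP_0}$. Running this machine, we get approximations $0=\mm_0\le\mm_1\le\ldots$, where $\mm_t(\cdot\cnd z)$ is a finite table of rational numbers computable from $t,z$, and each value $\mm(x\cnd z)$ is reached at some stage. The first three facts below are standard~\cite{suv}; the last one is~\cite[Proposition~3]{bks}.
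\begin{itemize}
\item \emph{Maximality.} If an algorithm with an $r$-bit description enumerates from below a function $f(x\cnd z)\ge0$, then $f(\cdot\cnd z)\le2^{O(r)}\mm(\cdot\cnd z)$ for every $z$ such that $\sum_xf(x\cnd z)\le1$.
\item \emph{Concatenation.} $\mm(x\cnd z)\,\mm(y\cnd[x,\KP_0(x\cnd z),z])\le O(1)\,\mm(\pair{x,y}\cnd z)$.
\item \emph{Kraft--Chaitin lemma.} Suppose that, given $z$, we enumerate requests ``$x$ needs a description of length $k$'', and the sum of $2^{-k}$ over these requests is at most $1$. Then some machine provides exactly the requested descriptions.
\item For every optimal machine there is a universal one with the same complexity function.
\end{itemize}

To see which part of the error comes from rounding, we allow other units besides bits. For a rational $g>1$, a \emph{complexity function in base $g$} is an upper semicomputable integer function $\KP$ such that $\sum_xg^{-\KP(x\cnd z)}\le1$ and $g^{-\KP}\ge\kappa\mm$ for some $\kappa>0$. Its excess is defined as before. For $g=2$ we get the usual complexity functions.

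\section{Unconditional formula: no error except for a shift}\label{sec:uncond}

We will construct real weights $\mu(x\cnd z)$ and then round them. For $r>0$, let $\ell(r)$ be the integer $k$ such that $g^{-k}<r\le g^{-k+1}$. The function $\ell$ is non-increasing, and $\ell(g^jr)=\ell(r)-j$. If $r_t$ converges to $r$ from below, then $\ell(r_t)=\ell(r)$ for large~$t$. For a non-negative function $f$ we denote the sum of its values by $\|f\|$.

When a weight grows, the descriptions given earlier become useless but still occupy space. The usual estimate says that we lose at most a factor of $2$ (cf.~\cite[Proposition~2]{bks}). We need a slightly better one.

\begin{lemma}\label{machine}
Let $g=2$. Let $0=\mu_0(\cdot\cnd z)\le\mu_1(\cdot\cnd z)\le\ldots$ be finite rational tables computable from the stage number and $z$, with limit $\mu\ge\kappa\mm$ for some $\kappa>0$. Assume that for each $z$ there is a stage $T\ge1$ such that, with condition $z$,
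\[
2\|\mu_{T-1}\|+\tfrac32\|\mu\|+\tfrac12\|\mu-\mu_T\|\le1.
\]
\textup(For $\|\mu\|\le1/2$ one can take $T=1$.\textup) Then $\ell(\mu)=\KP_U$ for some universal machine $U$.
\end{lemma}

\begin{proof}
Each time $\ell(\mu_t(x\cnd z))$ takes a new value $k$, request a description of length $k$ for~$x$. For fixed $x,z$ the requested weights $2^{-k}$ are distinct powers of $2$. Those requested before stage $T$ sum up to at most $2\mu_{T-1}(x\cnd z)$. The others lie between $\mu_T(x\cnd z)/2$ and $\mu(x\cnd z)$, so they sum up to at most $2\mu(x\cnd z)-\mu_T(x\cnd z)/2$. Therefore the Kraft--Chaitin lemma applies. It gives an optimal machine, which we replace by a universal one.
\end{proof}

The following terms will be used in both our constructions. Let $z'=[x,k,z]$ and $q=g^{-k}$. At stage $t$ the condition $z'$ is
\[
\text{\emph{waiting} if }\mu_t(x\cnd z)\le q,\quad
\text{\emph{active} if }q<\mu_t(x\cnd z)\le gq,\quad
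\text{\emph{retired} if }\mu_t(x\cnd z)>gq.
\]
The status changes only from left to right. When no stage is mentioned, we mean the final status. So $z'$ is active if and only if $k=\ell(\mu(x\cnd z))$. As in the standard proof of the formula for pairs, $z'$ will copy the weights of the pairs $\pair{x,y}$ from condition $z$ and stop when $k$ turns out to be wrong.

\begin{proposition}\label{uncond}
\leavevmode

\textup{(a)}~For every complexity function, $\Delta(x,y\cnd\Lambda)\ge2$ for infinitely many pairs $x,y$.

\textup{(b)}~For some universal machine, $\Delta(x,y\cnd\Lambda)=2$ for all $x,y$.
\end{proposition}

\begin{proof}
(a)~Let $x_0=\Lambda$ and $x_{n+1}=\pair{x_n,\Lambda}$. The sequence $\KP(x_n\cnd\Lambda)$ decreases infinitely often: otherwise its first $2^j$ terms would be bounded by $\KP(x_{2^j}\cnd\Lambda)+O(1)=O(\log j)$, which contradicts Kraft's inequality. All values of $\KP$ are at least $1$, so $\Delta(x_n,\Lambda\cnd\Lambda)\ge2$ at each decrease.

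(b)~Let $F$ be the operator that moves the weight of each pair to its first component and discards the weights of all other strings. Let
\[
\mu_t(\cdot\cnd\Lambda)=\frac1{20}\sum_{j\ge0}0.9^j\,F^j\mm_t(\cdot\cnd\Lambda).
\]
This is a finite table with sum at most $1/2$, and the limit $\mu(\cdot\cnd\Lambda)$ equals $\mm(\cdot\cnd\Lambda)$ up to a bounded factor. The inequality $f(x)\ge0.9\sum_yf(\pair{x,y})$ holds for $f=\mu_t(\cdot\cnd\Lambda)$, and also for the increase of this function between any two stages.

For $z'=[x,k,\Lambda]$ and $q=2^{-k}$, let $e_t(y)=\mu_{t'}(\pair{x,y}\cnd\Lambda)/(4q)$, where $t'\le t$ is the last stage so far when $z'$ was active. If there is no such stage, or if $z'\ne\Lambda$ is not of this form, let $e_t=0$. Put
\[
\mu_t(\cdot\cnd z')=\max\bigl(e_t,\ \zeta\mm_t(\cdot\cnd z')\bigr)
\]
for a small rational $\zeta>0$. If $z'$ is never active, then $\|\mu(\cdot\cnd z')\|\le\zeta$. Otherwise let $T$ be its first active stage. While $z'$ is active, $\mu_t(x\cnd\Lambda)$ is at most $2q$ and grows by at most $q$. So the limit $e$ satisfies $\|e\|\le5/9$ and $\|e-e_T\|\le5/18$. The expression in Lemma~\ref{machine} is at most $35/36+4\zeta$, and for small $\zeta$ the lemma gives a universal machine.

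If $z'$ is active, then $k=\KP_0(x\cnd\Lambda)+O(1)$. By concatenation, $e\ge\kappa\mm(\cdot\cnd z')$ for some $\kappa>0$ that depends neither on $z'$ nor on $\zeta$. Take $\zeta\le\kappa$. Then $\mu(y\cnd z')=2^{k-2}\mu(\pair{x,y}\cnd\Lambda)$ for all $y$, and it remains to apply $\ell$.
\end{proof}

\section{Conditional formula: why four bits are needed}

In the last proof the condition $z'$ had no obligations of its own. If the formula is required for all conditions, it has to hold for $z'$ too, and so on. This creates an obstacle.

Here is the idea. Suppose that the weight of $\pair{x,y}$ is at most $\beta$ times the weight of $x$ times the conditional weight of $y$. Suppose also that one cannot give weight $s$ to $x$, or to $y$, without spending $\lambda s$ in total. Then $y$ never gets more than $1/\lambda$. So to give weight $s$ to $\pair{x,y}$ we must give $\lambda s/\beta$ to $x$, and this costs $\lambda^2s/\beta$. Thus for the pair the factor $\lambda$ is replaced by $1+\lambda^2/\beta$. The iterations of this map are bounded only if $\beta\ge4$. Rounding and the opposite inequality make things worse.

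The argument does not use computability, and it does not matter what is written in the condition $z'$. In particular, it also covers the version of the formula with a shortest program $x^*$ in the condition.

\begin{proposition}\label{lower}
Let $P(x\cnd z)$ be a function such that $\sum_xP(x\cnd z)\le1$ and $P\ge\kappa\mm$ for some $\kappa>0$. Let $0\le\alpha\le\beta$. Assume that for all $x,z$ there is a string $z'$ such that
\[
\alpha\,P(x\cnd z)P(y\cnd z')\le P(\pair{x,y}\cnd z)\le\beta\,P(x\cnd z)P(y\cnd z')\qquad\text{for all $y$.}\eqno(**)
\]

\textup{(a)}~Then $\beta-\alpha>4$.

\textup{(b)}~If $\beta$ and all values of $P$ are integer powers of some $g>1$, then $\beta-\alpha>4g$. In particular, $(*)$ for a complexity function in base $g$ implies $g^b-g^a>4g$.
\end{proposition}

\begin{proof}
For (b), let $G$ be the set of integer powers of $g$. For (a), let $G$ be the set of all positive reals and let $g=1$. In both cases $r<s$ implies $r\le s/g$ for $r,s\in G$. We write $P(A\cnd z)$ for $\sum_{x\in A}P(x\cnd z)$, and $\pair{S,T}$ for $\{\pair{x,y}\colon x\in S,\ y\in T\}$. Let
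\[
\Omega=\sup_z\sum_{x\ne\Lambda}P(x\cnd z).
\]
Then $\Omega<1$, since $P(\Lambda\cnd z)$ is separated from zero.

Let $\lambda\ge1$. A \emph{$\lambda$-trap} is a pair $(S,A)$ of disjoint finite sets of non-empty strings, with $S\ne\varnothing$, such that for all $z$ and all $s\in G$
\[
P(x\cnd z)\ge s\text{ for all }x\in S\quad\Longrightarrow\quad P(A\cnd z)\ge(\lambda-1)s|S|.
\]
In this situation the \emph{support} $S\cup A$ of the trap has weight at least $\lambda s|S|$. The union of several $\lambda$-traps with disjoint supports is again a $\lambda$-trap. Call $\lambda$ \emph{good} if there are infinitely many $\lambda$-traps with pairwise disjoint supports and the same size of $S$.

The number $1$ is good. The set of good numbers is bounded. Indeed, if $z$ is the list of the elements of $S$, then $\min_{x\in S}P(x\cnd z)\ge\kappa'/|S|$ for some $\kappa'>0$ independent of $S$, and therefore $\lambda\kappa'\le1$.

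\begin{lemma}
If $\lambda$ is good and $\varepsilon>0$, then the following number is good:
\[
\lambda'=1+\frac\alpha\beta(\lambda-1)+\frac{g\lambda^2}{(1+\varepsilon)\beta\Omega}.
\]
\end{lemma}

\begin{proof}[Proof of the lemma]
Let $(S_i,A_i)$, $i=1,2,\ldots$, be $\lambda$-traps with disjoint supports and $|S_i|=n$. Choose $s_0\in G$ with $\lambda s_0n\le\varepsilon\Omega$, and then an integer $J$ such that
\[
\Omega<\lambda s_0Jn\le(1+\varepsilon)\Omega.
\]
Fix $i$. Let $(T,E)$ be the union of $J$ of our traps, so $|T|=Jn$. Choose these traps in such a way that $\pair{S_i,T\cup E}$ is disjoint from $S_i\cup A_i\cup\{\Lambda\}$. This is possible, since only finitely many second components have to be avoided. We claim that
\[
S_i'=\pair{S_i,T},\qquad A_i'=S_i\cup A_i\cup\pair{S_i,E}
\]
form a $\lambda'$-trap.

Assume that $P(\cdot\cnd z)\ge s$ on $S_i'$, where $s\in G$. Take $x\in S_i$ and the corresponding $z'$, and let $q=P(x\cnd z)$. The right inequality in $(**)$ shows that $P(\cdot\cnd z')\ge r$ on $T$, where $r=s/(\beta q)\in G$. This has two consequences.

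First, $P(E\cnd z')\ge(\lambda-1)r|T|$, and the left inequality in $(**)$ gives
\[
P(\pair{\{x\},E}\cnd z)\ge\alpha q(\lambda-1)r|T|=\frac\alpha\beta(\lambda-1)s|T|.
\]
Second, $\lambda r|T|\le P(T\cup E\cnd z')\le\Omega<\lambda s_0|T|$. Hence $r\le s_0/g$, that is, $q\ge gs/(\beta s_0)$. This is true for every $x\in S_i$, and $(S_i,A_i)$ is a $\lambda$-trap, so
\[
P(S_i\cup A_i\cnd z)\ge\frac{\lambda gsn}{\beta s_0}\ge\frac{g\lambda^2}{(1+\varepsilon)\beta\Omega}\,sn|T|.
\]
Adding the first bound for all $x\in S_i$, we get $P(A_i'\cnd z)\ge(\lambda'-1)s|S_i'|$, as claimed.

All the sets $S_i'$ have size $Jn^2$. Each string belongs to the supports of at most two of the new traps. So each of these supports meets only finitely many others, and we can select infinitely many disjoint ones.
\end{proof}

Now let $\lambda$ be the supremum of the good numbers. Passing to the limit in the lemma, we get
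\[
(\beta-\alpha)(\lambda-1)\ge g\lambda^2/\Omega.
\]
Therefore $\lambda>1$. Since $\lambda^2\ge4(\lambda-1)$, we conclude that $\beta-\alpha\ge4g/\Omega>4g$. For the last claim of the proposition, take $P=g^{-\KP}$, $\alpha=g^a$ and $\beta=g^b$.
\end{proof}

For $g=2$ we get $2^b>8$, so the excess of every complexity function is at least $4$ somewhere.

\section{Conditional formula: why four bits are enough}

For complexity functions the obstacle we have found is the only one.

\begin{proposition}\label{upper}
Let $a,b$ be integers and let $g>1$ be rational.

\textup{(a)}~If $g^b-g^a>4g$, then some complexity function in base $g$ satisfies $(*)$.

\textup{(b)}~If $2^b-2^a>14$, then the complexity function of some universal machine satisfies~$(*)$.
\end{proposition}

The proof takes the rest of this section. An active condition $[x,k,z]$ will inherit its weights from $z$ by a linear rule that guarantees $(*)$. The difficulty is minimality. We cannot just add a small multiple of $\mm$ for each condition: this destroys $(*)$ unless the inherited weights are much bigger than the added ones, and along a chain of active conditions the ratio of the inherited weights to $\mm$ may decrease exponentially. So we plant the weights needed for minimality many steps in advance, and make them grow faster than everything else.

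Let $\alpha=g^a$ and $\beta=g^b$. By assumption, there are rational $\theta,\gamma$ such that
\[
\theta>\alpha/\beta,\qquad\gamma>2g/\beta,\qquad\theta+2\gamma<1.
\]
For (b), where $g=2$, we can and do require $\gamma>7/\beta$. Let
\[
d=\frac g{\gamma\beta},\qquad D=\frac1{1-\gamma},\qquad B=\frac1{\theta+\gamma}.
\]
Then $d<1/2$ and $1<D<B$; the numbers $D$ and $B$ will be the two rates of growth. Fix a rational $\eta>0$ with $2d+2\eta\le1$. For (b) we have $d<2/7$ and require $\frac72d+8\eta\le1$.

\subsection{Plans}

A \emph{plan} of \emph{depth} $h\ge0$ is a tuple of strings $(x_1,\ldots,x_h,w)$. Informally, it asks to give weight to $w$ after $x_1,\ldots,x_h$ have been added to the condition. Plans of depth $0$ are identified with strings. Concatenation of tuples is denoted by a dot, so each plan of positive depth has the form $u\cdot\sigma$ for a string $u$ and a plan $\sigma$. When tuples appear as arguments of $\mm$ or in conditions, they are encoded in some fixed computable way.

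We define linear operators $V$ and $N_x$ on non-negative summable functions on plans. The operator $V$ produces a function on strings: the weights needed now. The operator $N_x$ produces a function on plans: what remains to be done after $x$ is added to the condition. Let $\delta_\pi$ be the unit weight at $\pi$. For a function $f$ on strings, let $\pair{u,f}$ be the function that equals $f(y)$ at $\pair{u,y}$ and is zero elsewhere. If a string $w$ is not a pair, let $V\delta_w=\delta_w$ and $N_x\delta_w=0$. Then continue recursively:
\begin{align*}
V\delta_{\pair{u,v}}&=(1-\theta)\delta_{\pair{u,v}}+\theta\pair{u,V\delta_v}+\gamma V\delta_u,
&N_x\delta_{\pair{u,v}}&=\mathbf 1_{x=u}\,\delta_v+\gamma N_x\delta_u,\\
V\delta_{u\cdot\sigma}&=B\bigl(\theta\pair{u,V\delta_\sigma}+\gamma V\delta_u\bigr),
&N_x\delta_{u\cdot\sigma}&=B\bigl(\mathbf 1_{x=u}\,\delta_\sigma+\gamma N_x\delta_u\bigr).
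\end{align*}
The recursion terminates, since a pair is longer than its components, and gives finite rational tables. For a tuple $\xx=(x_1,\ldots,x_n)$ we let $N_\xx=N_{x_n}\cdots N_{x_1}$.

\begin{lemma}\label{plans}
For every non-negative summable function $c$ on plans:
\begin{itemize}
\item[\textup{(i)}] $\|Vc\|\le2\|c\|$, and $(Vc)(w)\ge c(w)$ for all strings $w$;
\item[\textup{(ii)}] $\theta\,(VN_xc)(y)\le(Vc)(\pair{x,y})\le(VN_xc)(y)$;
\item[\textup{(iii)}] $\gamma\|N_xc\|\le(Vc)(x)$;
\item[\textup{(iv)}] $(N_\xx c)(\sigma)\ge B^nc(\xx\cdot\sigma)$ for all $n$-tuples $\xx$ and all plans $\sigma$;
\item[\textup{(v)}] the sum of $\|N_\xx\delta_\pi\|$ over all $n$-tuples $\xx$ is at most $D^n$ if $\pi$ has depth $0$, and is $O(B^n)$, uniformly in $\pi$, if $\pi$ has depth at least $n$.
\end{itemize}
\end{lemma}

\begin{proof}
By linearity we may assume that $c=\delta_\pi$. We use induction along the definition.

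(i)~The two recursive rules give the bounds $1-\theta+2\theta+2\gamma\le2$ and $B(2\theta+2\gamma)=2$. The value of $V\delta_{\pair{u,v}}$ at $\pair{u,v}$ is at least $1-\theta+\theta(V\delta_v)(v)\ge1$.

(ii)~For a string that is not a pair all three expressions are zero. In the recursive rules the terms with $\gamma$ satisfy (ii) by induction, and the other terms contribute only for $x=u$. For them we need the inequalities $\theta V\delta_v\le(1-\theta)\delta_v+\theta V\delta_v\le V\delta_v$ and $\theta V\delta_\sigma\le V\delta_\sigma$. They hold because $\delta_v\le V\delta_v$ and $\theta<1$.

(iii)~For a string that is not a pair the left side is zero. Consider either of the recursive rules and omit the common factor $B$. If $x\ne u$, compare the terms with $\gamma$ and use induction. If $x=u$, note that $N_u\delta_u=0$, since $N_x\delta_u\ne0$ only for $x$ shorter than~$u$. So the left side equals $\gamma$, and the right side is at least $\gamma(V\delta_u)(u)\ge\gamma$.

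(iv)~Apply the inequality $N_u\delta_{u\cdot\sigma}\ge B\delta_\sigma$ repeatedly.

(v)~Denote the sum by $W_n(\pi)$. Plans of depth $0$ produce only plans of depth $0$, and $1+\gamma D=D$. So for them $W_1\le D$ and $W_n\le D^n$. For the other plans, $W_n(u\cdot\sigma)\le BW_{n-1}(\sigma)+B\gamma D^n$. Hence for depth at least $n$ we have $W_n/B^n\le1+B\gamma\sum_{j\ge1}(D/B)^j$.
\end{proof}

\subsection{The construction}

Let $L\ge2$ be a large integer, to be chosen later, and let $\zeta=(D/B)^L$. We assume that $\zeta\le\eta$. We call $z$ the \emph{parent} of $[x,k,z]$. A string has at most one parent, and the parent is shorter. Strings without a parent are considered to be waiting at all stages.

Define $h(z)\in\{1,\ldots,L\}$ as follows. If $z$ has no parent, or its parent has $h=1$, then $h(z)=L$, and we call $z$ a \emph{checkpoint}. Otherwise $h(z)$ is the value for the parent minus~$1$. The \emph{seed} $s_{z,t}$ is the function that equals $\mm_t(\pi\cnd z)$ on plans $\pi$ of depth $h(z)$ and is zero on all other plans. It is used with the coefficient
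\[
\tau_t(z)=\begin{cases}
\eta&\text{if $z$ is retired at stage $t$,}\\
\zeta&\text{if $z$ is a checkpoint and is not retired at stage $t$,}\\
\zeta^2&\text{otherwise.}
\end{cases}
\]
By induction on the length of $z$ we define
\[
c_{z,t}=\max\bigl(e_{z,t},\ \tau_t(z)s_{z,t}\bigr),\qquad\mu_t(\cdot\cnd z)=Vc_{z,t}.
\]
Here the statuses are determined by $\mu_t$ as in Section~\ref{sec:uncond}, and the \emph{inherited part} is
\[
e_{z',t}=\frac{N_xc_{z,t'}}{\beta q}\qquad\text{for $z'=[x,k,z]$ and $q=g^{-k}$,}
\]
where $t'\le t$ is the last stage so far when $z'$ was active. If there is no such stage, $e_{z',t}=0$.

All these functions are finite rational tables, computable from $L,z,t$ and non-decreasing in $t$. We denote their limits by omitting $t$. By induction, $c_z$ is supported on plans of depths $0$ and $h(z)$, and for a checkpoint $z$ the function $e_z$ is supported on plans of depth~$0$.

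Let $\KP=\ell(\mu)$. This is a complexity function in base $g$. Indeed, it is upper semicomputable. By Lemma~\ref{plans}(iii), $\|e_{z'}\|\le gq/(\gamma\beta q)=d$, so for all $z$
\[
\|c_z\|\le d+\eta,\qquad\|\mu(\cdot\cnd z)\|\le2d+2\eta\le1.
\]
Finally, if $\sigma$ consists of $h(z)$ empty strings, then (iii) and (iv) give $\mu(x\cnd z)\ge\gamma B\zeta^2\mm(x\cdot\sigma\cnd z)$. So $\mu\ge\kappa\mm$ for some $\kappa>0$ that depends on $L$.

In case (b) we get a universal machine from Lemma~\ref{machine}. If $z'$ is never active, then $\|\mu(\cdot\cnd z')\|\le2\eta\le1/2$. Otherwise let $T$ be the first stage when $z'=[x,k,z]$ is active. While it stays active, $\mu_t(x\cnd z)$ grows by at most $q$. Applying (iii) to $c_{z,t'}-c_{z,T}$, we get $\|e_{z'}-e_{z',T}\|\le1/(\gamma\beta)=d/2$. So, with condition $z'$,
\[
2\|\mu_{T-1}\|+\tfrac32\|\mu\|+\tfrac12\|\mu-\mu_T\|\le4\eta+3(d+\eta)+(d/2+\eta)=\tfrac72d+8\eta\le1.
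\]

It remains to check $(*)$. For that we show that the seeds are harmless.

\begin{lemma}\label{seeds}
If $L$ is large enough, then $Vc_z\le(\theta\beta/\alpha)\,Ve_z$ for every active $z$. Moreover, $c_z=e_z$ for every active $z$ that is not a checkpoint.
\end{lemma}

Assume this for a moment. Given $x$ and $z$, let $k=\KP(x\cnd z)$, $q=g^{-k}$ and $z'=[x,k,z]$. Then $z'$ is active, so $N_xc_z=\beta q\,e_{z'}$. Lemma~\ref{plans}(ii) says that
\[
\theta\beta q\,(Ve_{z'})(y)\le\mu(\pair{x,y}\cnd z)\le\beta q\,(Ve_{z'})(y).
\]
Using Lemma~\ref{seeds} on the left and $e_{z'}\le c_{z'}$ on the right, we get
\[
g^{a-k}\mu(y\cnd z')\le\mu(\pair{x,y}\cnd z)\le g^{b-k}\mu(y\cnd z').
\]
Applying $\ell$, we obtain $(*)$.

\subsection{Why the seeds are harmless}

In this subsection $X\lesssim Y$ means $X\le L^{O(1)}Y$. The hidden constants may depend on the parameters fixed before $L$, but not on $L$ or on the strings involved. For $\xx=(x_1,\ldots,x_n)$ we write $\xx^j=(x_1,\ldots,x_j)$.

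After $n$ steps a condition contains $n$ new strings and also $n$ new complexities. If we applied the usual formula for pairs $n$ times, we would lose a factor $2^{O(n)}$, and this is too much. The next lemma shows that all these complexities together carry only logarithmic information. Its last step is a familiar one: to find the limit of a process, it is enough to know the number of changes.

\begin{lemma}\label{advice}
Let $f(\vv\cnd z)\ge0$ be a function of a tuple and a string that is enumerated from below by an algorithm with an $O(\log L)$-bit description. Let $\xx$ be an $n$-tuple, $n\le L$, and let $z$ be a string such that
\[
2^{-O(L)}\le f(\xx^j\cnd z)/\mm(\xx^j\cnd z)\le2^{O(L)}\qquad\text{for $j=1,\ldots,n$.}
\]
Then the list of the $n$ numbers $\ell(f(\xx^j\cnd z))$ can be computed from $\xx$, $\KP_0(\xx\cnd z)$, $z$ and $O(\log L)$ additional bits.
\end{lemma}

\begin{proof}
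We omit the condition $z$. For a $j$-tuple $\mathbf u$, let $R_t(\mathbf u)$ be the sum of $\mm_t(\vv)$ over all $n$-tuples $\vv$ with $\vv^j=\mathbf u$, and let $R$ be the limit of $R_t$. Then $R(\mathbf u)\lesssim\mm(\mathbf u)$ by maximality. Also $\mm(\mathbf u)\lesssim R(\mathbf u)$, since $\mathbf u$ can be extended by empty strings.

Knowing $\KP_0(\xx)$, we find a stage $T$ such that $\mm_T(\xx)=\mm(\xx)$. Let us show that $R(\xx^j)\lesssim R_T(\xx^j)$ for each $j$. For $i\ge1$ and an $n$-tuple $\vv$, let
\[
\nu_i(\vv)=2^i\sup\{\mm_t(\vv)\colon 2^iR_t(\vv^j)<R(\vv^j)\}.
\]
This function is enumerable from below given $i,j,n$. The set of stages $t$ used here depends only on $\vv^j$, and $\mm_t$ is monotone in $t$. So the sum of $\nu_i$ over the extensions of a $j$-tuple $\mathbf u$ is at most $R(\mathbf u)$, and $\|\nu_i\|\le1$. By maximality, $\sum_i\nu_i/(i(i+1))\lesssim\mm$. Now if $2^iR_T(\xx^j)<R(\xx^j)$, then $\nu_i(\xx)=2^i\mm(\xx)$. Hence $2^i\lesssim i(i+1)$, and therefore $2^i\lesssim1$, as required.

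So for some constant $C$ and all $j$ we have
\[
2^{-CL}R_T(\xx^j)<f(\xx^j)\le2^{CL}R_T(\xx^j),
\]
and we can compute these bounds. Enumerate $f$ until all $n$ lower bounds are exceeded. After that the current value of each $\ell(f(\xx^j))$ changes $O(L)$ times. The total number of these changes is $O(L^2)$ and can be given in $O(\log L)$ bits. Knowing it, we wait for the last change.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{seeds}]
We use induction on the length of $z$. Let $z_0$ be the nearest proper ancestor of $z$ that is a checkpoint or is not active. It exists, since $z$ has a parent and strings without a parent are checkpoints. Let
\[
z_0,\quad z_1=[x_1,k_1,z_0],\quad\ldots,\quad z_n=[x_n,k_n,z_{n-1}]=z
\]
be the path from $z_0$ to $z$. Put $\xx=(x_1,\ldots,x_n)$, $h=h(z_0)$ and $\tau=\tau(z_0)$. Then $1\le n\le h\le L$, and $z$ is a checkpoint if and only if $n=h$.

By induction, $c_{z_j}=e_{z_j}$ for $0<j<n$. We use nothing else from the induction hypothesis, so the hidden constants do not accumulate. With $Q_j=\beta^jg^{-k_1-\ldots-k_j}$ and $Q_0=1$, we get $e_{z_j}=N_{\xx^j}c_{z_0}/Q_j$ for $1\le j\le n$. For an arbitrary $j$-tuple $\vv$, let
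\[
f(\vv\cnd z_0)=(VN_{\vv^{j-1}}c_{z_0})(v_j).
\]
As a function of $\vv$ and $z_0$, it is enumerable from below given $L$. We have $f(\xx^j\cnd z_0)=Q_{j-1}\,\mu(x_j\cnd z_{j-1})$. Since $z_1,\ldots,z_n$ are active, it follows that
\begin{equation}\label{eq:round}
\ell(f(\xx^j\cnd z_0))=k_1+\ldots+k_j-(j-1)b,\qquad Q_n<\beta f(\xx\cnd z_0).
\end{equation}

\emph{Bounds for $f$.} For $j\le n$ we claim that
\begin{equation}\label{eq:rough}
\tau B^j\,\mm(\xx^j\cnd z_0)\lesssim f(\xx^j\cnd z_0)\lesssim B^j\,\mm(\xx^j\cnd z_0).
\end{equation}
For the left inequality, extend $\xx^j$ by empty strings to a plan $\pi$ of depth $h$. By (iii) and (iv) of Lemma~\ref{plans}, $f(\xx^j\cnd z_0)\ge\gamma\|N_{\xx^j}c_{z_0}\|\ge\gamma B^j\tau\,\mm(\pi\cnd z_0)$. For the right inequality, (i) and (v) show that the sum of $f(\cdot\cnd z_0)$ over all $j$-tuples is $O(B^j)$, and we use maximality.

Consider the ratio
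\[
\rho=\tau B^n\,\mm(\xx\cnd z_0)/f(\xx\cnd z_0).
\]
In the following three cases the sum of $f(\cdot\cnd z_0)$ over all $n$-tuples is $O(\tau B^n)$:
\begin{itemize}
\item $z_0$ is retired: then $\tau=\eta$ is a constant;
\item $z_0$ is waiting: then $c_{z_0}=\tau s_{z_0}$;
\item $z_0$ is an active checkpoint and $n=L$: then $c_{z_0}\le e_{z_0}+\zeta s_{z_0}$, where $e_{z_0}$ is supported on plans of depth $0$, so the sum is $O(D^L+\zeta B^L)=O(\zeta B^L)$.
\end{itemize}
Since $\tau\in\{\eta,\zeta,\zeta^2\}$ has an $O(\log L)$-bit description, maximality gives $\rho\gtrsim1$ in these cases. In the remaining case $z_0$ is an active checkpoint and $n<L=h$, and \eqref{eq:rough} gives $\rho\gtrsim\zeta$. Thus $\rho\gtrsim\zeta$ always, and $\rho\gtrsim1$ if $n=h$.

\emph{What $z$ inherits.} We have $\tau\ge\zeta^2=2^{-O(L)}$, so \eqref{eq:rough} allows us to apply Lemma~\ref{advice}. Together with \eqref{eq:round}, it shows that $k_1,\ldots,k_n$, and therefore $z$, can be computed from $[\xx,\KP_0(\xx\cnd z_0),z_0]$ and $O(\log L)$ bits. By concatenation, for every plan $\sigma$,
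\[
\mm(\xx\cnd z_0)\,\mm(\sigma\cnd z)\lesssim\mm(\xx\cdot\sigma\cnd z_0).
\]
If $\sigma$ has depth $h-n$, then $\xx\cdot\sigma$ has depth $h$, so it is present in the seed of $z_0$. By (iv) and~\eqref{eq:round},
\begin{equation}\label{eq:inherit}
e_z(\sigma)\ge\frac{B^n\tau\,\mm(\xx\cdot\sigma\cnd z_0)}{Q_n}\gtrsim\rho\,\mm(\sigma\cnd z).
\end{equation}

If $z$ is not a checkpoint, then $h(z)=h-n$, and \eqref{eq:inherit} gives $e_z\gtrsim\zeta s_z$. Since $\zeta$ is exponentially small in $L$, for large $L$ we get $e_z\ge\zeta^2s_z$. So $c_z=e_z$, and the required inequality holds because $\theta\beta/\alpha>1$.

If $z$ is a checkpoint, then $n=h$, and \eqref{eq:inherit} together with (i) gives $Ve_z\gtrsim\mm(\cdot\cnd z)$. On the other hand, $Vs_z\lesssim\mm(\cdot\cnd z)$ by maximality. Therefore
\[
Vc_z\le Ve_z+\zeta Vs_z\le(1+\zeta L^{O(1)})\,Ve_z,
\]
and for large $L$ the factor is less than $\theta\beta/\alpha$.
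\end{proof}

Proposition~\ref{upper} is proven. Its two parts differ only because a machine has to pay for the descriptions that have become useless.

\begin{question}
Is there an optimal machine whose excess is always in $[1,4]$, or in $[2,4]$? Complexity functions with these properties exist. So a negative answer would give a complexity function that comes from no machine (cf.~\cite[Question~4]{bks}).
\end{question}

\section{What if we do not round?}

One may suspect that the whole effect is caused by integer values, and that it disappears for a priori probability. In fact rounding is responsible only for the factor $g$ in the threshold~$4g$.

\begin{proposition}
Let $0\le\alpha\le\beta$ be real numbers. The following are equivalent:

\textup{(a)}~there is a maximal lower semicomputable conditional semimeasure $P$ such that for all $x,z$ some $z'$ satisfies $(**)$;

\textup{(b)}~$\beta-\alpha>4$.
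\end{proposition}

\begin{proof}
Proposition~\ref{lower} shows that (a) implies (b). If $\beta-\alpha>4$, then for a rational $g$ close enough to $1$ there are integers $a,b$ with $\alpha\le g^a$, $g^b\le\beta$ and $g^b-g^a>4g$. Take $\KP$ from Proposition~\ref{upper}(a), and let $P=g^{-\KP}$ and $z'=[x,\KP(x\cnd z),z]$.
\end{proof}

So every version of a priori probability violates the product rule by a factor greater than $4$ somewhere. The ratio of the two sides can be made almost constant, but only if it is made large: $\beta\le(1+\varepsilon)\alpha$ requires $\alpha>4/\varepsilon$.

Our machines are not practical programming languages. The constant in the bound $\KP\le\KP_0+O(1)$ that we obtain grows with $L$, and $L$ depends on the constants of the reference machine.

\begin{question}
Is this price necessary? Is there an absolute constant $C$ such that for every complexity function $\KP_0$ some complexity function $\KP\le\KP_0+C$ has its excess in $[0,4]$?
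\end{question}

\begin{question}
Plain complexity $\KS$ also has a formula for pairs with $O(1)$ precision~\cite{bs}: $\KS(x,y)=\KP(x\cnd n)+\KS(y\cnd x,n)+O(1)$ for $n=\KS(x,y)$. What are the best constants in its conditional version?
\end{question}

\end{document}
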